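# The Resilience Threshold for Balanced Min-Sum Clustering Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering instance is $\alpha$-perturbation resilient if its optimum survives every stretching of the distances by factors in $[1,\alpha]$. Balcan and Liang solved such instances of min-sum clustering in polynomial time for $\alpha\ge 3\tau$, where $\tau$ is the ratio of the largest to the smallest optimal cluster size. We show that for clusters of equal size the right constant is $2$.

For every $\alpha<2$, no polynomial-time algorithm finds even one optimal cluster, assuming the planted clique hypothesis. For every $\alpha>2$, a linear program finds the whole optimum in polynomial time. The algorithm extends to $\tau<2$ whenever $\alpha>(1+\tau)/(2-\tau)$.

We also show, unconditionally, that the logarithmic factor in Balcan and Liang's bound on the number of bad points of an $(\alpha,\epsilon)$-perturbation resilient min-sum instance is necessary.

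## 1. Introduction

In min-sum clustering, $n$ points of a metric space are divided into $k$ clusters so that the distances inside clusters add up to as little as possible. The problem is NP-hard, even to approximate within a factor of $1.415$ [10]. Bilu and Linial [9] proposed studying such problems on instances whose optimum does not depend on fine details of the input. They ask that the optimum stay the same when each distance is multiplied by its own factor in $[1,\alpha]$. The natural goal is then to find the value of $\alpha$ at which the problem becomes tractable.

For min-sum, Balcan and Liang [5, Theorem 5.1] gave a linkage algorithm that succeeds for $\alpha\ge3\tau$, where $\tau$ is the ratio of the largest to the smallest optimal cluster size. On *balanced* instances, those with $\tau=1$, it needs $\alpha=3$.

This leaves two questions. Can the constant $3$ be lowered? And does anything prevent lowering it all the way to $1$? Any $\alpha>1$ suffices for min-sum with $k=2$ [8], and for the sum-of-radii objective with arbitrary $k$ [16]. Ben-David and Reyzin [6] proved min-sum NP-hard below $2$ under a weaker condition, which concerns only moves of single points. They left open whether resilient instances are tractable for much smaller $\alpha$. This paper answers both questions, with matching bounds on balanced instances.

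**Our Results.** In Section 3 we prove that, under the planted clique hypothesis, balanced $\alpha$-perturbation resilient instances are hard for every $\alpha<2$. To our knowledge, this is the first hardness result for min-sum under perturbation resilience with a constant $\alpha>1$. We build a graph whose only small dense subgraph is a hidden clique. We then glue polynomially many copies of it so that the hidden cliques partition the points, without knowing where the clique is.

In Section 4 we show that this lower bound is tight. A linear program of size $n^{O(1/\varepsilon^2)}$ solves balanced $(2+\varepsilon)$-perturbation resilient instances exactly. More generally, it works for $\tau<2$ and $\alpha>(1+\tau)/(2-\tau)$, which improves on $3\tau$ for all $\tau\le1.43$. The analysis uses exchanges that create one cluster and scatter another, and these can involve many clusters at once.

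In Section 5 we turn to $(\alpha,\epsilon)$-perturbation resilience, where $\epsilon n$ points may move. Balcan and Liang [5, Theorem 6.4] bound the number of bad points by $6\epsilon n\log n$ for min-sum, against $\epsilon n$ for $k$-median. We construct instances with $\Omega(\epsilon n\log n)$ bad points.

**Related Work.** For center-based objectives, the resilience known to suffice was lowered from $3$ [3] to $1+\sqrt2$ [5] and then to $2$ [1]. The value $2$ is optimal for $k$-center unless NP = RP [4]. These results do not cover min-sum.

Hardness of approximation does not by itself give hardness under resilience. A reduction must also control every competing clustering, including those that differ from the optimum in one point. See [11] for this issue in the case of $k$-means. Our hard instances have distances $1$ and $2$, as do those of [6, 10].

Kothari, Vempala, Wein and Xu [12] reduce planted clique to recovering disjoint cliques that cover most of a random graph. For cliques covering all of it they give low-degree lower bounds. We need a full cover, but our graph need not be random. Our first step is the randomized graph product of Berman and Schnitger [7]. We analyze it along the lines of Manurangsi, Rubinstein and Schramm [14], but in the presence of the planted clique. The gluing step uses Margulis's method for avoiding short cycles [15].

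The use of resilience to prove that a relaxation is integral is due to Makarychev, Makarychev and Vijayaraghavan [13]. Our relaxation has local consistency constraints in the style of Sherali and Adams [18], and our exchanges resemble the swaps of Arya et al. [2]. The nearest-neighbor preprocessing comes from [5].

## 2. Notation and Preliminaries

Let $(S,d)$ be a metric space on $n$ points. For $A,B\subseteq S$, write
$$d(A,B)=\sum_{p\in A,\,q\in B}d(p,q),\qquad \mathrm{cost}(A)=\tfrac12d(A,A).$$
A *clustering* is a partition of $S$ into at most $k$ parts, where $2\le k<n$. Its cost is the sum of the costs of its parts. Splitting a part lowers the cost, so requiring exactly $k$ parts would change nothing. The optimal clustering is $\mathcal C=\{C_1,\dots,C_k\}$.

**Definition 2.1.** An instance is *$\alpha$-perturbation resilient* if $\mathcal C$ is the unique optimum under every $d'$ with $d\le d'\le\alpha d$. It is *$(\alpha,\epsilon)$-perturbation resilient* if every optimum under every such $d'$ arises from $\mathcal C$ by moving at most $\epsilon n$ points. As in [5], $d'$ need not be a metric.

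For a clustering $\mathcal Q$, call an unordered pair of points *separated* if it is together in $\mathcal C$ but not in $\mathcal Q$, and *joined* in the opposite case. Let $\mathrm{sep}(\mathcal Q)$ and $\mathrm{join}(\mathcal Q)$ be the total lengths of these pairs.

**Fact 2.1.** An instance is $\alpha$-perturbation resilient with optimum $\mathcal C$ if and only if $\alpha\,\mathrm{sep}(\mathcal Q)<\mathrm{join}(\mathcal Q)$ for all $\mathcal Q\ne\mathcal C$. In that case
$$\alpha\, d(p,C_i)<d(p,C_j)\qquad\text{for all }p\in C_i,\ j\neq i.\tag{2.1}$$

*Proof.* Under $d'$, the cost of $\mathcal Q$ minus that of $\mathcal C$ is at least $\mathrm{join}(\mathcal Q)-\alpha\,\mathrm{sep}(\mathcal Q)$. Equality holds when exactly the distances inside the $C_i$ are multiplied by $\alpha$. Moving $p$ to $C_j$ gives (2.1). ∎

**Fact 2.2** ([5, Fact 5.1]). If $B\subseteq C$, then for every $A$,
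$$|B|\,d(A,C)\le |C|\,d(A,B)+|A|\,d(B,C\setminus B).$$

Our hardness assumption is the search form of the planted clique hypothesis, which follows from the usual decision form.

**Hypothesis 2.2.** There is a $\beta\in(0,1/2)$ with the following property. Let $G$ be a random graph $G(\nu,1/2)$ with a clique planted on a random set $K$ of $\kappa=\lceil\nu^\beta\rceil$ vertices. Then no randomized polynomial-time algorithm finds a $\kappa$-clique in $G$ with probability $1-o(1)$.

## 3. Hardness of $\alpha$-Perturbation Resilience for the Min-Sum Objective

**Theorem 3.1.** *Fix $1\le\alpha<2$ and assume Hypothesis 2.2. Consider balanced $\alpha$-perturbation resilient instances with all distances in $\{1,2\}$. No randomized polynomial-time algorithm outputs, with probability at least $1/2$ on each such instance, a clustering that contains at least one optimal cluster.*

*If the hypothesis holds against time $\nu^{o(\log\nu)}$, then the conclusion holds against time $n^{o(\log n)}$.*

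**Intuition.** Give the edges of a graph length $1$ and the non-edges length $2$. Suppose the graph is partitioned into $m$-cliques, and the other edges are sparse on all sets of about $m$ points. A competing clustering then separates pairs of length $1$ and joins at least as many pairs, almost all of length $2$. This gives resilience close to $2$. The difficulty is that planted clique hides only one clique, while we need every point to lie in one.

Throughout the section $\nu$ is large, and we set
$$\eta=\frac{2-\alpha}{33},\qquad \delta=\eta^4,\qquad \ell=\Big\lceil\frac{12}{\beta\delta}\Big\rceil,\qquad m=\lceil\ell^2\log_2\nu\rceil,\qquad t=\lceil\delta m\rceil\le2\delta m .$$

### 3.1. A Graph with One Dense Subgraph

Let $V$ be the vertex set of $G$. We build an $m$-partite graph $H$, whose vertices we call *nodes*. Each part has $M=\lceil(\nu/\kappa)^\ell\rceil$ nodes, so there are $N=mM\le\nu^\ell$ in all. Each node $u$ receives an independent uniform tuple $T_u\in V^\ell$, which we also treat as a set. Nodes $u,v$ in different parts are adjacent if $T_u\cup T_v$ is a clique of $G$.

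Call $u$ *planted* if $T_u\subseteq K$. Let $\mathcal E$ be the event that each part has exactly one planted node. With $\theta=(\kappa/\nu)^\ell$,
$$\Pr[\mathcal E]=\big(M\theta(1-\theta)^{M-1}\big)^m\ge4^{-m}=\nu^{-O(1)}.$$
Say that $x\in V$ *sees* $u$ if $x$ is adjacent to all of $T_u\setminus\{x\}$. If $u$ and $v$ are adjacent in $H$, then every vertex of $T_v$ sees $u$.

**Lemma 3.2.** *Conditioned on $\mathcal E$, the following hold with probability $1-o(1)$.*

1. *No vertex outside $K$ sees $t$ planted nodes.*
2. *Any set of at most $m$ nodes spans at most $2tm$ edges that have an unplanted endpoint.*

*Proof.* Condition also on $K$ and on which nodes are planted. The tuples are then independent of each other and of the edges of $G$. Planted tuples are uniform on $K^\ell$. The others are uniform on $V^\ell\setminus K^\ell$, a set of size at least $\nu^\ell/2$.

Put $w=\lceil\beta t/2\rceil$. We first show that the tuples have two properties with probability $1-o(1)$. Recall that if independent events have probabilities summing to $\mu$, then $t$ or more of them occur with probability at most $\mu^t$.

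(a) *The tuples of any $t$ nodes cover more than $6m$ vertices.* For a fixed set of $6m$ vertices, the expected number of tuples inside it is at most
$$m(6m/\kappa)^\ell+2N(6m/\nu)^\ell=\nu^{-\beta\ell+o(1)}.$$
So (a) fails with probability at most $\nu^{6m-(\beta\ell-o(1))t}$. This is $o(1)$ because $\beta\ell t\ge12m$.

(b) *The tuples of any $t$ unplanted nodes cover more than $w$ vertices outside $K$.* For a fixed $W\subseteq V\setminus K$ of size $w$, the expected number of unplanted tuples inside $K\cup W$ is at most
$$2N\ell w(\kappa+w)^{\ell-1}/\nu^\ell=\nu^{-\beta+o(1)}.$$
So (b) fails with probability at most $\nu^{w-(\beta-o(1))t}=o(1)$.

Now fix tuples satisfying (a) and (b), and expose $G$. By (a), statement 1 fails with probability at most $\nu2^m2^{-6m}=o(1)$.

Suppose statement 2 fails for a set $R$, which we may take to have size $m$. Then at least $t$ unplanted nodes of $R$ have at least $t$ neighbors in $R$, since otherwise the degrees of the unplanted nodes would sum to at most $2tm$. By (b), there are $w$ vertices outside $K$ that each see $t$ nodes of $R$.

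There are at most $N^m\nu^w2^{mw}$ ways to choose $R$, these vertices, and the nodes that each one sees. For each choice, (a) requires at least $6m$ specified edges at each of the $w$ vertices. That makes at least $3mw$ distinct edges, none inside $K$. Since $m\ge w\ge6m/\ell\ge6\ell\log_2\nu$, the failure probability is at most
$$\nu^{\ell m+w}\,2^{-2mw}\le\nu^{-10\ell m}.\qquad∎$$

### 3.2. Tiling the Points with Hidden Cliques

Let $P=\begin{pmatrix}1&2\\0&1\end{pmatrix}$. By Sanov's theorem [17], $P$ and $P^\top$ freely generate a free subgroup of $SL_2(\mathbb Z)$. Number the nodes $1,\dots,N$, and put
$$h_u=P^uP^\top P^{-u}.$$
A nonempty reduced word in the $h_u$ is a nontrivial word in $P$ and $P^\top$, so it is not the identity. If its length is at most $8$, its entries have absolute value at most $(27N^2)^8$.

Let $r$ be the least prime above $(27N^2)^8+1$, and let $\Gamma=SL_2(\mathbb F_r)$. Then
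$$\text{no nonempty reduced word of length at most 8 in the }h_u\text{ is the identity of }\Gamma.\tag{3.1}$$

The clustering instance has points $S=[m]\times\Gamma$ and $k=|\Gamma|$. For each $g\in\Gamma$, place a copy $H_g$ of $H$ on $S$ by sending node $u$ of part $i$ to the point $(i,gh_u)$. This map is injective by (3.1). Two distinct points are at distance $1$ if they are adjacent in some copy, and at distance $2$ otherwise. This is a metric, and it can be built in time $\nu^{O(1)}$ without knowing $K$.

**Lemma 3.3.** *In the union of the copies, each edge belongs to only one copy. Each cycle of length three or four has all its edges in one copy.*

*Proof.* Treat an edge lying in two copies as a cycle of length two. Suppose a cycle of length at most four uses more than one copy. Divide it into maximal runs of consecutive edges from the same copy. There are $s$ runs, with $2\le s\le4$.

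Say run $a$ goes from node $u_a$ to node $v_a$ of $H_{g_a}$. Its endpoints are distinct, so $u_a\ne v_a$. Consecutive runs meet, so $g_ah_{v_a}=g_{a+1}h_{u_{a+1}}$, with indices modulo $s$. As $g_a\neq g_{a+1}$, this forces $v_a\ne u_{a+1}$. Going once around the cycle gives
$$h_{u_1}^{-1}h_{v_1}\cdots h_{u_s}^{-1}h_{v_s}=I.$$
This word is reduced, contrary to (3.1). ∎

Assume now that $\mathcal E$ and the conclusions of Lemma 3.2 hold. Let $C_g$ be the set of planted nodes of $H_g$, which is an $m$-clique. For each $u$, the map $g\mapsto gh_u$ is a bijection of $\Gamma$. Hence $\mathcal C=\{C_g:g\in\Gamma\}$ is a partition of $S$. Call an edge *false* if it joins two different parts of $\mathcal C$. A false edge has an unplanted endpoint in the copy that contains it.

**Lemma 3.4.**

1. *A point outside $C_g$ has at most $t$ neighbors in $C_g$.*
2. *Every $B\subseteq S$ spans at most $2\eta|B|\max\{m,|B|\}$ false edges.*

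*Proof.* (1) Suppose the point has at least two neighbors in $C_g$. Any two of these edges form a triangle with an edge of $H_g$, so all of them lie in $H_g$. The point is therefore an unplanted node of $H_g$. Its tuple has a vertex outside $K$, and Lemma 3.2(1) applies.

(2) First let $1\le|B|\le m$. Suppose $B$ spans $e$ false edges, of which $e_g$ lie in $H_g$, and let $F$ be their adjacency matrix. Lemma 3.2(2) gives $e_g\le2tm$.

We count closed walks of length four. At most $2m^3$ of them are not cycles. Each of the others lies in one copy and is determined by its first and third directed edges. The top eigenvalue of $F$ is at least $2e/|B|$, so
$$\Big(\frac{2e}{|B|}\Big)^4\le\operatorname{tr}F^4\le2m^3+\sum_g4e_g^2\le2m^3+8tme\le(4t+2)m^3\le(2\eta m)^4 .$$
Thus $e\le\eta m|B|$. For $|B|>m$, averaging over the $m$-subsets of $B$ gives
$$e\le\eta m^2\,\frac{|B|(|B|-1)}{m(m-1)}\le2\eta|B|^2.\qquad∎$$

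### 3.3. Resilience of the Instance

**Lemma 3.5.** *The instance is $\alpha$-perturbation resilient with optimum $\mathcal C$.*

*Proof.* Let $\mathcal Q\ne\mathcal C$ separate $x$ pairs and join $y$ pairs. Equal part sizes minimize the number of pairs inside parts. Hence $y\ge x$, and so $y>0$.

For $D\in\mathcal Q$, choose a $C_g$ with the largest intersection with $D$, and let $B_D=D\setminus C_g$. By Lemma 3.4 and $t\le2\eta m$, the number of false edges in $D$ is at most
$$t|B_D|+2\eta|B_D|\max\{m,|D|\}\le4\eta|B_D|\max\{m,|D|\}.$$

Let $p\in B_D$, and suppose its own part of $\mathcal C$ meets $D$ in $z$ points. Then $z\le|D|/2$. The number of separated or joined pairs containing $p$ is
$$(m-z)+(|D|-z)\ge\tfrac12\max\{m,|D|\}.$$
Summing over all such points gives
$$\sum_D|B_D|\max\{m,|D|\}\le4(x+y)\le8y.$$
So at most $32\eta y$ joined pairs have length $1$. Therefore
$$\mathrm{join}(\mathcal Q)\ge(2-32\eta)y>\alpha y\ge\alpha x=\alpha\,\mathrm{sep}(\mathcal Q),$$
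and Fact 2.1 applies. ∎

*Proof of Theorem 3.1.* Suppose such a clustering algorithm exists. Given $G$, build $\nu4^m$ instances with independent tuples. Run the algorithm $\nu$ times on each, stopping it at its time bound. For each returned cluster $D$ and each $g\in\Gamma$, compute the set of vertices of $G$ that see every node of $H_g$ lying in $D$. Output this set if it is a $\kappa$-clique.

With probability $1-o(1)$, some instance satisfies $\mathcal E$. The first such instance, jointly with $G$, has the distribution considered in Lemma 3.2. So with probability $1-o(1)$ it is balanced and resilient, and some run returns a cluster $D=C_g$. The nodes of $H_g$ in $D$ are then exactly the planted ones. By Lemma 3.2(1), the vertices that see all of them are exactly those of $K$.

The reduction makes $\nu^{O(1)}$ calls on instances of size $\nu^{O(1)}$, which proves both statements. ∎

**Note 3.1.** A clustering that misplaces fewer than $k/2$ points contains an optimal cluster. So the closeness guarantee of [5, Theorem 6.1] for $(\alpha,\epsilon)$-perturbation resilience cannot be extended to $\alpha<2$ either.

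## 4. A Matching Algorithm for the Min-Sum Objective

Fix constants $1\le\tau<2$ and $\alpha>(1+\tau)/(2-\tau)$, which we may take to be rational. Put
$$\gamma=1-\frac{\alpha\tau+1}{\alpha^2-1},\qquad\lambda=\frac1{2-\tau}.$$
We have $\gamma>0$, because $\alpha>1+\tau$ implies $\alpha(\alpha-\tau)>2$. In this section $m=\min_i|C_i|$. We may assume $m$ is known, by trying every value and keeping the cheapest clustering found.

> **Algorithm 1.** Min-sum, $\alpha$-perturbation resilience
>
> **Input:** $(S,d)$, $k$, $m$.
>
> 1. Connect each point to the $\lceil\gamma m\rceil$ points nearest to it, counting itself. Call the components *blobs*.
> 2. List all *candidates*: the unions of blobs with size in $[m,\tau m]$.
> 3. For each candidate $U$, list its *covers*: the families of disjoint candidates that each meet $U$ and together contain $U$.
> 4. Solve the linear program (4.1).
>
> **Output:** the candidates $D$ with $y_D=1$.

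The program has a variable $y_D\ge0$ for each candidate $D$. It also has a variable $z_{U,\mathcal D}\ge0$ for each candidate $U$ and each cover $\mathcal D$ of $U$.
$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_Dy_D\,\mathrm{cost}(D)\\
\text{subject to }\ &\textstyle\sum_Dy_D=k,\\
&\textstyle\sum_{D\ni p}y_D=1&&\text{for all }p\in S,\\
&\textstyle\sum_{\mathcal D}z_{U,\mathcal D}=1&&\text{for all }U,\\
&\textstyle\sum_{\mathcal D\ni D}z_{U,\mathcal D}=y_D&&\text{for all }U,D\text{ with }U\cap D\ne\emptyset .
\end{aligned}\tag{4.1}$$

**Theorem 4.1.** *Fix $1\le\tau<2$ and $\alpha>(1+\tau)/(2-\tau)$. On $\alpha$-perturbation resilient instances with $\max_i|C_i|\le\tau\min_i|C_i|$, Algorithm 1 returns the optimal clustering in polynomial time. In particular, balanced instances are solvable in polynomial time for every fixed $\alpha>2$.*

**Intuition.** Take $\tau=1$. Suppose a fractional solution separates pairs of total length $X$ and joins pairs of total length $Y$. We want to show that $Y>X$ unless both vanish.

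For each optimal cluster $C_i$, draw a cover of it. Match the members of the cover to optimal clusters at random, in proportion to overlap. Make the member matched to $C_i$ a cluster, and send the other pieces of $C_i$ to the clusters matched to their members. Different pieces reach different clusters, so this exchange separates many pairs. Resilience gives one inequality for each exchange. Added up, these give $(2\alpha-1)X\le3Y$, which suffices when $\alpha>2$.

### 4.1. Structure of $\alpha$-Perturbation Resilience

**Lemma 4.2.** *Every optimal cluster is a candidate.*

*Proof.* Let $p\in C_i$, and let $q\in C_j$ be the point outside $C_i$ nearest to $p$. By (2.1) and the triangle inequality,
$$\alpha\,d(p,C_i)<|C_j|\,d(p,q)+d(q,C_j),\qquad \alpha\,d(q,C_j)<|C_i|\,d(p,q)+d(p,C_i).$$
Eliminating $d(q,C_j)$ gives
$$d(p,C_i)<\frac{\alpha|C_j|+|C_i|}{\alpha^2-1}\,d(p,q)\le(1-\gamma)|C_i|\,d(p,q).$$
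So more than $\gamma|C_i|$ points of $C_i$ are strictly closer to $p$ than $q$ is. Step 1 therefore never connects different optimal clusters, and each $C_i$ is a union of blobs. ∎

For a candidate $D$, write $D_i=D\cap C_i$ and define
$$\mathrm{cut}_i(D)=d(D_i,C_i\setminus D),\qquad \mathrm{cut}(D)=\sum_i\mathrm{cut}_i(D),\qquad \mathrm{cross}(D)=\sum_{i<j}d(D_i,D_j).$$
Let $\mathrm{gain}(D)=\alpha\,\mathrm{cut}(D)-\mathrm{cross}(D)$. The next lemma compares the gain from creating $D$ with the price of scattering $C_i$.

**Lemma 4.3.** *Let $D$ be a candidate, let $C_i\setminus D\subseteq R\subseteq C_i$, and let $\phi:R\to[k]\setminus\{i\}$. Let $\mathrm{split}(\phi)$ be the total length of the pairs $\{p,q\}\subseteq R$ with $\phi(p)\ne\phi(q)$. Then*
$$\mathrm{gain}(D)+\alpha\,\mathrm{split}(\phi)\le\sum_{p\in R}d(p,C_{\phi(p)}).\tag{4.2}$$

*Proof.* First let $R=C_i\setminus D$. Consider the clustering $\mathcal Q$ consisting of $D$ and the sets $(C_j\setminus D)\cup\phi^{-1}(j)$ for $j\ne i$. It satisfies
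$$\mathrm{sep}(\mathcal Q)=\mathrm{cut}(D)+\mathrm{split}(\phi),\qquad \mathrm{join}(\mathcal Q)\le\mathrm{cross}(D)+\sum_{p\in R}d(p,C_{\phi(p)}).$$
So (4.2) follows from Fact 2.1.

Adding a further point $p\in C_i$ to $R$ raises the left side by at most $\alpha\,d(p,C_i)$. It raises the right side by $d(p,C_{\phi(p)})$, which is larger by (2.1). ∎

### 4.2. Integrality of the Linear Program

Define
$$f_{iD}=\frac{|D_i|}{|D|},\qquad \hat f_{iD}=\max\{0,\,1-\lambda(1-f_{iD})\}.$$
Since $\lambda\ge1$, we have $\hat f_{iD}\le f_{iD}$. The two are equal when $\tau=1$.

**Lemma 4.4.** *Let $\mathcal D$ be a cover of $C_i$. There is a random labeling $\pi:\mathcal D\to[k]$ with the following properties.*

1. *At most one member has label $i$, and $\Pr[\pi(D)=i]=\hat f_{iD}$.*
2. *For $j\ne i$, $\Pr[\pi(D)=j]\le\lambda f_{jD}$.*
3. *For $D\ne D'$, the three labels $\pi(D),\pi(D'),i$ are distinct with probability at least $(2-f_{iD}-f_{iD'})/\tau-1$.*

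*Proof.* The members of $\mathcal D$ are disjoint and have size at least $m$. So $\sum_{D\in\mathcal D}f_{jD}\le|C_j|/m\le\tau$ for every $j$.

We also have $\sum_{D\in\mathcal D}\hat f_{iD}\le1$. This is clear if at most one term is positive. If $a\ge2$ terms are positive, the sum is at most
$$a(1-\lambda)+\lambda\tau\le2-\lambda(2-\tau)=1.$$

Consider the matrix with rows $\mathcal D$ and columns $[k]$ whose entries are $\hat f_{iD}$ in column $i$ and $f_{jD}/\tau$ in each column $j\ne i$. Its row and column sums are at most $1$. By the integrality of the bipartite matching polytope, it is the expectation of a random matching.

Draw this matching and label each matched member by its column. Give each unmatched $D$ the label $j\ne i$ with probability $f_{jD}/(1-f_{iD})$. This is well defined, because a member with $f_{iD}=1$ is always matched to $i$.

Property 1 is immediate. For property 2 we may assume $f_{iD}<1$. In both stages, the probability of a label $j\ne i$ is proportional to $f_{jD}$. Hence
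$$\Pr[\pi(D)=j]=f_{jD}\,\frac{1-\hat f_{iD}}{1-f_{iD}}\le\lambda f_{jD}.$$
For property 3, note that $D$ is matched to a column other than $i$ with probability $(1-f_{iD})/\tau$. If this happens for both $D$ and $D'$, the three labels are distinct. The bound follows from $\Pr[E\cap E']\ge\Pr[E]+\Pr[E']-1$. ∎

For a feasible solution of (4.1), let
$$X=\tfrac12\sum_Dy_D\,\mathrm{cut}(D),\qquad Y=\sum_Dy_D\,\mathrm{cross}(D).$$

**Lemma 4.5.** *Every feasible solution satisfies $(2\alpha-\lambda\tau)X\le(1+2\lambda\tau)Y$.*

*Proof.* Let $D^*$ be a candidate of maximum gain, and let $\Lambda=\mathrm{gain}(D^*)$. Put
$$Z=\sum_Dy_D\sum_i(1-f_{iD})\,\mathrm{cut}_i(D).$$

For each $i$, draw a cover $\mathcal D$ of $C_i$ from the distribution $z_{C_i,\cdot}$, and label it by Lemma 4.4. Each point of $C_i$ inherits the label of the member containing it. Let $R$ be the set of points of $C_i$ whose label is not $i$, and let $\phi$ give their labels. Apply Lemma 4.3 with the member labeled $i$, or with $D^*$ if there is none.

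We take expectations in (4.2), sum over $i$, and bound the three terms in turn.

*The gain.* A candidate meeting $C_i$ lies in $\mathcal D$ with probability $y_D$, and all other candidates have $\hat f_{iD}=0$. Using $\sum_i\hat f_{iD}\le1$ and $\sum_Dy_D=k$, the total is
$$\sum_i\Big(\Lambda-\sum_Dy_D\hat f_{iD}\big(\Lambda-\mathrm{gain}(D)\big)\Big)\ \ge\ k\Lambda-\sum_Dy_D\big(\Lambda-\mathrm{gain}(D)\big)=2\alpha X-Y.$$

*The split pairs.* Let $\Sigma\ge0$ be the total of the expected values of $\mathrm{split}(\phi)$. In a cover of $C_i$ we have $\sum_{D'\ne D}d(D_i,D'_i)=\mathrm{cut}_i(D)$. So Lemma 4.4(3) gives
$$\Sigma\ge\sum_i\sum_Dy_D\,\mathrm{cut}_i(D)\Big(\frac{1-f_{iD}}\tau-\frac12\Big)=\frac Z\tau-X.$$
Since $\alpha>\lambda\tau$ and $\Sigma\ge0$, it follows that $\alpha\Sigma\ge\lambda\tau\Sigma\ge\lambda Z-\lambda\tau X$.

*The right side.* By Lemma 4.4(2), the total is at most
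$$\lambda\sum_Dy_D\sum_{i\ne j}f_{jD}\,d(D_i,C_j),$$
where the inner sum is over ordered pairs. Apply Fact 2.2 with $A=D_i$, $B=D_j$ and $C=C_j$, and divide by $|D|$:
$$f_{jD}\,d(D_i,C_j)\le\tau\,d(D_i,D_j)+f_{iD}\,\mathrm{cut}_j(D).$$
As $\sum_{i\ne j}f_{iD}=1-f_{jD}$ for each $j$, the total is at most $\lambda(2\tau Y+Z)$.

Together, the three bounds give
$$2\alpha X-Y+\lambda Z-\lambda\tau X\le2\lambda\tau Y+\lambda Z.$$
The terms in $Z$ cancel, and the lemma follows. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, $\mathcal C$ gives a feasible solution of (4.1), in which each $U$ is covered by the optimal clusters that meet it.

In any feasible solution, each pair of points $p,q$ satisfies
$$1-\sum_{D\supseteq\{p,q\}}y_D=\tfrac12\sum_{D:\,|D\cap\{p,q\}|=1}y_D.$$
Hence the objective value equals $\mathrm{cost}(\mathcal C)-X+Y$, and an optimal solution has $Y\le X$.

The condition $\alpha>(1+\tau)/(2-\tau)$ is equivalent to $2\alpha-\lambda\tau>1+2\lambda\tau$. So Lemma 4.5 forces $X=Y=0$. Every $D$ with $y_D>0$ then has $\mathrm{cut}(D)=\mathrm{cross}(D)=0$, which makes it an optimal cluster. Thus $y$ is the indicator of $\mathcal C$.

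**Running Time.** Each blob has at least $\gamma m$ points, so a candidate has at most $s=\lfloor\tau/\gamma\rfloor$ blobs and a cover has at most $s$ members. The program therefore has $n^{O(s^2)}$ variables and constraints. For $\tau=1$ and $\alpha=2+\varepsilon$, we have $s\le1+1/\varepsilon$. ∎

## 5. Bad Points under $(\alpha,\epsilon)$-Perturbation Resilience

Following [5], call $p\in C_i$ *bad* if $d(p,C_j)\le\frac45\alpha\,d(p,C_i)$ for some $j\ne i$. Theorem 6.4 of [5] states that an $(\alpha,\epsilon)$-perturbation resilient instance with $\alpha>4$ and $\epsilon n<\min_i|C_i|/200$ has at most $6\epsilon n\log n$ bad points. For fixed $\alpha$, this is optimal up to a constant.

**Theorem 5.1.** *For every $\alpha>4$, there are arbitrarily large $(\alpha,\epsilon)$-perturbation resilient instances with $0<\epsilon n<\min_i|C_i|/200$ and $\Omega(\epsilon n\log n/\log\alpha)$ bad points.*

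**Intuition.** We place groups of bad points at geometrically decreasing distances from one small cluster. A perturbation can draw any one group into that cluster. But once distant points have joined it, it becomes too expensive for the nearer groups.

*Proof.* Let $R=\lceil401\alpha\rceil$. For $L\ge1$, put $b=R^L$, $m=401b$ and $k=L+1$. Take a star with center $o$ and one ray for each level $t=L+1,\dots,2L$, with its path metric. Place the points as follows:

- a set $A_0$ of $m$ points at $o$;
- a set $A_t$ of $mR^t$ points on ray $t$, at distance $R^{-t}$ from $o$;
- a set $B_t$ of $b$ points on ray $t$, at distance $R^{-t}+R^{-2t}$ from $o$.

We compute with coincident points at distance zero. The comparisons below have slack, so they survive adding a sufficiently small constant to all distances between distinct points.

Let $\epsilon=2b/n$, so that $\epsilon n<m/200$. Let $\mathcal C$ consist of $A_0$ and the sets $A_t\cup B_t$. Under any perturbation $d'$, its cost is at most
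$$\alpha\sum_tbmR^{-t}<2\alpha m/R\le2b.$$
Let $\mathcal Q$ be optimal under $d'$. We determine its structure in three steps.

First, let $x_{sD}=|A_s\cap D|/|A_s|$ for $D\in\mathcal Q$, where $s$ is $0$ or a level. Since $d(A_s,A_t)\ge m^2$ for $s\ne t$,
$$\sum_D\sum_{s<t}x_{sD}x_{tD}\le2b/m^2<1/200.\tag{5.1}$$
Cauchy–Schwarz gives $\sum_D(\sum_sx_{sD})^2\ge k$, so $\sum_s\sum_Dx_{sD}^2\ge k-1/100$. Each of the $k$ inner sums is at most $\max_Dx_{sD}\le1$. Hence each $A_s$ has at least a $0.99$ fraction of its points in one cluster $D_s$. By (5.1) these clusters are distinct, so they are all the clusters of $\mathcal Q$.

Second, a point outside $A_t\cup B_t$ would pay at least $0.99m>2b$ in $D_t$. So $D_t\subseteq A_t\cup B_t$ for each level $t$, and $A_0\subseteq D_0$. A point of $A_t$ would pay at least $mR^{-t}$ in $D_0$, but at most $\alpha bR^{-2t}$ in $D_t$. So $A_t\subseteq D_t$. Thus $\mathcal Q$ differs from $\mathcal C$ only by moving points of the $B_t$ to $D_0$.

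Third, suppose some point moves. Let $t$ be the highest level with a moved point $p$, and let $r$ be the number of moved points on lower levels. Then $p$ pays more than $mR^{-t}+rR^{1-t}$ in $D_0$, and would pay at most $\alpha mR^{-t}$ in $D_t$. So $r\le\alpha m/R\le b$, and at most $2b=\epsilon n$ points move in total. When $d'=d$, the point $p$ would pay only $mR^{-t}$ in $D_t$, so no point moves.

Hence $\mathcal C$ is the unique optimum, and the instance is $(\alpha,\epsilon)$-perturbation resilient. Every $p\in B_t$ is bad, because
$$d(p,A_0)\le2mR^{-t}=2\,d(p,A_t\cup B_t).$$
This gives $L\epsilon n/2$ bad points. Finally, $n\le3mR^{2L}\le R^{4L}$, so $L\ge\log n/(4\log R)$. ∎

**Note 5.1.** These instances are very unbalanced. They show that [5, Theorem 6.4] is tight as stated. They do not rule out a better bound under the additional assumption $\alpha>8\tau$ of [5, Theorem 6.1].

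## 6. Discussion and Open Questions

Under the planted clique hypothesis, Theorems 3.1 and 4.1 decide polynomial-time solvability of balanced min-sum instances for every $\alpha$ other than $2$. The endpoint remains open, since the exponent of our algorithm grows as $\alpha$ approaches it.

We have not determined the threshold for unbalanced instances. The lower bound of $2$ applies to every class with $\max_i|C_i|\le\tau\min_i|C_i|$, but our upper bound meets it only as $\tau\to1$. Is the threshold $2$ for every $\tau$?

Finally, a reduction from planted clique can give at most quasi-polynomial hardness. It would be interesting to know whether balanced instances just below the threshold are NP-hard, or can be solved in time $n^{O(\log n)}$.
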